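\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1}]}{\end{trivlist}}
\newenvironment{remark}[1][Remark]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1}]}{\end{trivlist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\row}{\operatorname{row}}

\title{\LARGE\bf An LWE-Based Threshold for Measurement Reuse in High-Precision Blind Compressed Sensing with Integer Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blind Compressed Sensing (BCS) recovers signals in $\R^d$ that are $k$-sparse in an unknown dictionary of $m$ atoms. Aghagolzadeh and Radha proposed hybrid measurements, in which some sensing rows are reused on all signals. We study how much reuse an efficient decoder needs when the codes are integers and Gaussian measurements are recorded to polynomially many bits. First, one fixed and one varying measurement per signal suffice in polynomial time, for every dictionary and every sparsity. With random codes and $k\gg\log m$, all signals are recovered once there are $(1+o(1))m(d-1)$ of them, which is asymptotically optimal for this scheme. Second, assuming that Learning With Errors (LWE) is hard for a subexponential modulus, there is a sharp threshold at $m$ uses per row. If no row is used on more than $(1-\eta)m$ signals, then $\eta k/2$ measurements per signal do not allow even a small constant relative error in polynomial time. If rows may be used on $(1+\eta)m$ signals, then $8/\eta$ measurements give exponentially small error. The threshold is proved for dictionaries with orthogonal columns, $d$ a sufficiently large polynomial in $m$, $k\gg\log m$, random $O(\log m)$-bit coefficients and a suitable polynomial precision. For independent sensing matrices, the lower bound also covers overcomplete incoherent dictionaries.
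\end{abstract}

\section{Introduction}

A signal $y\in\R^d$ has a \textit{sparse representation} in a dictionary $A\in\R^{d\times m}$ if $y=Ax$ for a code $x$ with $k$ non-zero entries. In \textit{Blind Compressed Sensing} (BCS) \cite{GE}, there are $n$ such signals, forming the columns of $Y=AX$. Each is seen through $p$ linear measurements, and $Y$ must be recovered without knowledge of $A$.

Aghagolzadeh and Radha \cite{AR} analyzed two ways of taking these measurements. With an independent Gaussian matrix for every column, their uniqueness guarantee requires $p>2k$ and a number of columns proportional to $\binom mk^2$. In their \textit{hybrid} scheme, some rows are common to all columns, and the guarantee requires $p>3k+1$ and a number proportional to $\binom mk$. For $\pm1$ coefficients they also outline a polynomial-time hybrid decoder based on \cite{AGM}. It needs an incoherent dictionary, $k$ below $\sqrt m$, and roughly $k^2$ fixed rows. All of these conditions are sufficient ones. They leave open how few fixed rows will do, and whether the reuse of rows is necessary for anything.

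We answer both questions for integer codes measured at high precision. Integer codes include the $\pm1$ model of \cite[Sec.~V]{AR} and the quantized form of the uniform model of \cite[Sec.~II]{AR}.

\begin{definition}[Summary of Contributions]
Our main result is a lower bound. Suppose that no Gaussian row is applied to more than $g$ columns, and that $g/m+p/k$ is bounded away from $1$ from below. For random codes with $k\gg\log(mn)$ and a sufficiently large polynomial range of coefficients, a decoder with small constant relative error would solve Learning With Errors (LWE) in dimension about $d/m$. This holds even for dictionaries with orthogonal columns. For the same dictionaries, we construct a design with $g\le(1+\eta)m$ and $p\le8/\eta$ that is decoded in polynomial time from about $m^2$ bits per measurement, up to a logarithmic factor. When $d$ is a large enough polynomial in $m$, the two results apply at the same precision and locate a computational threshold at $g=m$.

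For the hybrid scheme itself, we show that a single fixed row is as useful as being told $X$, at the price of the same number of extra bits. This requires no incoherence, spark or sparsity condition, and it includes all overcomplete dictionaries.
\end{definition}

\subsection{Prior Art on BCS}

Gleichman and Eldar \cite{GE} showed that one common sensing matrix cannot determine an unconstrained dictionary. The guarantees of \cite{AR} use varying matrices together with the uniqueness theory of Hillar and Sommer \cite{HS}. Later work gave identifiability conditions for unions of subspaces with missing entries \cite{PN} and for general low-dimensional models seen through several operators \cite{TCD}. Nguyen, Soni and Hegde \cite{NSH} gave an efficient algorithm for learning incoherent dictionaries from incomplete samples. These results use more than $k$ observations per signal. We know of no published computational separation between reused and independent measurements in BCS.

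Our decoder builds on lattice reduction \cite{LLL}. For a \textit{known} dictionary, Gamarnik and Zadik \cite{GZ} recover an integer code from one precise measurement, following Lagarias--Odlyzko and Frieze \cite{LO,Fr}. The closest precedent for the blind case is the orthogonal lattice attack of Nguyen and Stern on the hidden subset sum problem \cite{NS}. It finds the row space of a small integer matrix from one random combination of its rows. Coron and Gini \cite{CG} run it on small blocks, and Notarnicola and Wiese \cite{NW} analyze it for random modular instances. Our first stage is an attack of this type. The new difficulty is that an arbitrary real dictionary may have approximate integer relations at every scale, so the row space cannot always be found. We show that the subspace which is found serves equally well. As in \cite{DK}, we retain several short vectors of a reduced basis.

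Our lower bound starts from LWE \cite{Re}. Its use against statistical problems with Gaussian data was developed by Bruna, Regev, Song and Tang \cite{BRST} and by Gupte, Vafa and Vaikuntanathan \cite{GVV}. From \cite{GVV} we take the idea of lifting uniform samples on a torus to Gaussian samples. From \cite{BPR} we take the idea that rounding conceals the LWE error. The sparse regression lower bounds of \cite{GVV2} concern a known matrix. Here the difficulty comes from the unknown dictionary, and one Gaussian row must carry nearly $m$ LWE samples at once.

Section~\ref{sec:def} defines the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} proves the lower bound and Section~\ref{sec:alg} analyzes the decoders. Section~\ref{sec:conc} concludes, and auxiliary lemmas are proved in the Appendix.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$. For a matrix $X$, $x_j$ is its $j$th column, $X_J$ consists of the columns in $J$, $\row(X)$ is its row space and $X^\dagger$ is its pseudoinverse. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The entrywise fractional part is $\operatorname{frac}(\cdot)$. The coherence of a matrix with unit columns is $\max_{i\ne j}|\langle a_i,a_j\rangle|$. The letter $C$ denotes a sufficiently large absolute constant.

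\section{BCS Problem Definition}\label{sec:def}

\begin{definition}[Sparse coding model]
Let $Y=AX$, where $A\in\R^{d\times m}$ has columns of norm at most $2$ and $X\in\Z^{m\times n}$ has entries of magnitude at most $L$. In our two \textit{random models}, the columns of $X$ are independent, each support $S_j$ is a uniform $k$-subset of $[m]$, and the non-zero entries are i.i.d. They are uniform on $\{\pm1\}$ in the \textit{sign model} ($L=1$), and uniform on $[L]$ in the \textit{grid model} ($L\ge2$).
\end{definition}

\begin{definition}[Linear measurement]
There is a pool of independent rows $\phi_\rho\sim\mathcal N(0,I_d)$, independent of $Y$. A \textit{design}, fixed in advance, assigns at most $p\le d$ of them to each column $j$. These rows form $\Phi_j$, and $\M(Y)=(\Phi_jy_j)_{j\in[n]}$. Let $J_\rho$ be the set of columns to which row $\rho$ is assigned. The \textit{reuse} of the design is $g=\max_\rho|J_\rho|$. The independent scheme of \cite{AR} has $g=1$, and the hybrid scheme has $g=n$.
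\end{definition}

\begin{definition}[BCS problem definition]
The decoder knows the design and the parameters. It receives the rows and $\M(Y)$, with every number rounded to the nearest multiple of $\sigma=2^{-b}$, where $b\ge1$ is an integer. It returns an estimate $\hat Y$. Running time is counted in bit operations. For a failure parameter $\beta\in(0,1/2]$ we put $N=mndL/\beta$.
\end{definition}

\begin{definition}[Learning With Errors]
Let the entries of $s\in\Z^r$ and the errors $e_i$ be independent $\mathcal N(0,r)$ variables rounded to integers. The problem $\mathrm{LWE}(r,Q)$ is to distinguish pairs
\[
(u_i,\ \langle u_i,s\rangle+e_i \bmod Q),\qquad u_i\text{ uniform in }\Z_Q^r,
\]
from uniform pairs. The \textit{advantage} of a test is the difference between its acceptance probabilities in the two cases. For $\gamma\in(0,1)$, assumption $\mathrm{LWE}_\gamma$ says that polynomial-size circuits have advantage $o(1)$ when $Q=2^{\lfloor r^\gamma\rfloor}$. This is the usual assumption with subexponential modulus \cite{Re}, in its short-secret form \cite{ACPS}.
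\end{definition}

\section{Main Results}\label{sec:main}

We begin with the lower bound. The signals in it have norm at most $2L\sqrt k$, so \eqref{eq:success} asks only for constant relative error on half of the columns.

\begin{theorem}\label{thm:lower}
Let $0<\eta<1$ and $P=mnr$. Consider any design and parameters with
\[
\frac gm+\frac pk\le1-\eta,\qquad k\ge C\eta^{-2}\ln(mn),\qquad r\ge C\ln(mn),\qquad L\ge P^{20}.
\]
Let $\mathcal A$ be one of the following classes.
\begin{itemize}
\item[(i)] Here $d\ge m(r+1)$, and $\mathcal A$ consists of the dictionaries with orthogonal columns of norm in $[1,2]$.
\item[(ii)] Here $g=1$, and $A_0\in\R^{(d-r)\times m}$ is any given matrix with unit columns and coherence at most $1/(2k)$. The class $\mathcal A$ consists of the matrices $\binom{A_0}{v\theta^T}$ with $v\in\R^r$, $\|v\|\le P^{-8}$ and $\theta\in\{0,1\}^m$.
\end{itemize}
Suppose that in the grid model a decoder satisfies, for every $A\in\mathcal A$,
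\begin{equation}\label{eq:success}
\frac1n\sum_{j=1}^n\Pr\left[\|\hat y_j-y_j\|\le\frac{\eta L\sqrt k}{50}\right]\ge\frac12 .
\end{equation}
Then for every $Q\ge2^bP^{20}$, one call to the decoder and polynomial additional time solve $\mathrm{LWE}(r,Q)$ with advantage at least $1/3$.
\end{theorem}

Slightly more than $m$ uses per row remove the obstruction.

\begin{theorem}\label{thm:window}
Let $0<\eta<1$. Take either random model, with
\[
k\ge C\eta^{-1}\ln(n/\beta),\qquad n\ge Cmd\ln(md/\beta),\qquad b\ge Cm^2\log N .
\]
There are a design with $g\le(1+\eta)m$ and $p\le8/\eta$, and a polynomial-time decoder, with the following property. For every $A$ such that $\|Au\|\ge\|u\|/2$ for all $u$, with probability $1-O(\beta)$ every column has error at most $2^{-b/2}$.
\end{theorem}

A decoder with unlimited time needs no reuse at all.

\begin{lemma}\label{lem:search}
Let $g=p=1$ and $b\ge Ck\log N$. For every $A$ and every $X$ with $k$-sparse columns, with probability $1-O(\beta)$, exhaustive search recovers all but $4md$ columns with error at most $2^{-b/4}$.
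\end{lemma}

These three statements apply simultaneously.

\begin{corollary}\label{cor:threshold}
Assume $\mathrm{LWE}_\gamma$, fix $\eta\in(0,1)$, and let $m\to\infty$ with $k/\log m\to\infty$. Put $r=\lceil m^{3/\gamma}\rceil$, $d=m(r+1)$ and $b=\lceil m^{5/2}\rceil$. Let $n\ge md\log^2m$ be polynomially bounded in $m$, and let $L=(mnr)^{20}$. In the grid model with the dictionaries of class (i), the following hold.
\begin{itemize}
\item[(a)] If $g\le(1-\eta)m$ and $p\le\eta k/2$, no polynomial-time decoder guarantees error at most $\eta L\sqrt k/100$ on half of the columns in expectation.
\item[(b)] For some design with $g\le(1+\eta)m$ and $p\le8/\eta$, a polynomial-time decoder has error at most $2^{-b/2}$ on all columns, with probability $1-o(1)$.
\item[(c)] For $g=p=1$, exhaustive search has error at most $2^{-b/4}$ on a $1-o(1)$ fraction of the columns, with probability $1-o(1)$.
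\end{itemize}
\end{corollary}

\subsection{BCS with hybrid measurements}

When one row is applied to every column, no condition on the dictionary is needed. Define
\[
\kappa_j=\sup\{\|Bx_j\|:\ B\in\R^{d\times m},\ \|\M(BX)\|\le1\}\in[0,\infty].
\]
This is the noise amplification at column $j$ in the linear problem where $X$ is known. It is finite exactly when $X$ and the exact measurements determine $y_j$ in that problem.

\begin{theorem}\label{thm:oracle}
Suppose that some row is assigned to all columns. There is a randomized polynomial-time decoder such that, for every $A$ and every integer $X$, with probability $1-O(\beta)$,
\[
\|\hat y_j-y_j\|\le\kappa_j\,N^{O(m^2)}\,2^{-b}\qquad\text{for all }j\in[n].
\]
\end{theorem}

\begin{corollary}\label{cor:count}
Use one fixed row and $p-1\ge1$ varying rows per column. Let $0<\epsilon<1$ and $b\ge Cm(m+d)\log N+\log_2(1/\epsilon)$. For every dictionary, the decoder has the following guarantees with probability $1-O(\beta)$.
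\begin{itemize}
\item[(a)] For every integer $X$, all but $m(d-1)/(p-1)$ columns have error at most $\epsilon$.
\item[(b)] In either random model, for any $1\le k\le m$, all columns have error at most $\epsilon$ provided that
\[
n\ge m\left\lceil\frac{d-1}{p-1}\right\rceil\left(1+\frac{4\ln(2m/\beta)}{k}\right).
\]
\end{itemize}
\end{corollary}

\begin{remark}
If $X$ has rank $m$, the matrices $BX$ annihilated by the fixed row form a space of dimension $m(d-1)$. Hence $n\ge m(d-1)/(p-1)$ is necessary even when $X$ is known. For $p=2$ and $k\gg\log m$, part (b) meets this bound up to a factor $1+o(1)$. High precision is also unavoidable when $p$ is constant. Even for $A=I$, a sign code has at least $k$ bits of entropy, whereas a rounded measurement has at most $b+O(\log 2k)$.
\end{remark}

\section{Proofs}\label{sec:proofs}

The reduction hides the LWE secret in a tiny perturbation of some atoms. The integers lost in reducing modulo $Q$ are absorbed into the coefficients of the other atoms. Genuine LWE samples then produce a BCS instance with integer codes. Uniform samples produce measurements of continuous codes, which cannot be estimated from $p<k$ numbers. The next lemma makes this last fact quantitative.

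\begin{lemma}\label{lem:volume}
Let $x$ be uniform on $[0,1]^k$, and let $\hat x$ be a measurable function of $p<k$ fixed linear forms in $x$. Then for all $\tau>0$,
\[
\Pr[\|\hat x-x\|\le\tau]\le\left(\frac{7\tau\sqrt k}{k-p}\right)^{k-p}.
\]
\end{lemma}

We work under the hypotheses of Theorem~\ref{thm:lower}. A probability or a total variation distance is called \textit{small} if it can be made less than any given constant by increasing $C$. Note that $P\ge m\ge k$ grows with $C$. By adding rows that the decoder ignores and deleting unused ones, we assume that each column has exactly $p$ rows and that the pool has at most $np$ rows.

Put $h=g+\lceil\eta m/2\rceil$. Call the indices in $[h]$ \textit{hidden} and the other indices in $[m]$ \textit{public}. In case (i), let $\Theta=[I_h\ 0]\in\R^{h\times m}$, and let $A_0$ be $I_m$ padded with zero rows to height $d-hr$. In case (ii), let $\Theta\in\R^{1\times m}$ be the indicator row of $[h]$. In both cases, any set of at most $k$ columns of $A_0$ has singular values in $[1/2,2]$; in case (ii) this follows from Gershgorin's theorem. With $\delta=P^{-10}$, define $A_s$ by
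\[
A_sx=\big(A_0x,\ \delta\,(\Theta x)\otimes s\big).
\]
If $\|s\|_\infty\le r$, then $\delta\|s\|\le P^{-8}$ and $A_s\in\mathcal A$.

Split each row accordingly as $\phi_\rho=(\phi^0_\rho,\Psi_\rho)$, where $\Psi_\rho$ is arranged as a matrix with $r$ columns. Let $\Phi_j^0$ consist of the $\phi_\rho^0$ assigned to column $j$. For the family $\Psi=(\Psi_\rho)$, let $H_j(\Psi)\in\R^{p\times r}$ have the corresponding rows $\delta(\Theta x_j)^T\Psi_\rho$. Then
\begin{equation}\label{eq:split}
\Phi_jA_sx_j=\Phi^0_jA_0x_j+H_j(\Psi)s .
\end{equation}
Let $T_j$ be the first $p$ public indices in $S_j$, and let $G_j=\Phi_j^0(A_0)_{T_j}\in\R^{p\times p}$. Put $G_j=0$ if $S_j$ has fewer than $p$ public indices.

\begin{lemma}\label{lem:good}
Let $\mathcal E$ be the event that every $S_j$ has at least $p$ public indices, every $\Theta X_{J_\rho}$ has full column rank, every $G_j$ is invertible, and for all $\rho$ and $j$,
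\[
\|(\Theta X_{J_\rho})^\dagger\|\le P^3/L,\qquad\|\Phi_j^0(A_0)_{S_j}\|\le P^2,\qquad\|G_j^{-1}\|\le P^3 .
\]
The probability that $\mathcal E$ fails is small.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textit{The reduction.} Take $np$ input pairs. Add an independent uniform number from $[0,1)$ to every coordinate, and divide by $Q$. Group the results into $U_j\in[0,1)^{p\times r}$ and $w_j\in[0,1)^p$, for $j\in[n]$. For uniform input, all of these are independent and uniform.

For LWE input, the entries of $s$ and $e$ are at most $r$ in magnitude except with probability $2(r+np)e^{-r/2}$, which is small. Fix such $s$ and $e$. The $U_j$ are still independent and uniform, and
\begin{equation}\label{eq:torus}
w_j\equiv U_js+e'_j\pmod1,\qquad\|e'_j\|_\infty\le3r^2/Q .
\end{equation}
Put $\Delta=\eta L\sqrt k/50$ and proceed as follows.
\begin{enumerate}
\item Draw $X$ from the grid model. Draw $\nu_j$ uniformly from $[0,1)^{S_j}$, so that $x_j^c=x_j-\nu_j$ is uniform on $(0,L]^{S_j}$. Draw standard Gaussian rows $(\phi^0_\rho,\Psi^*_\rho)$. The remaining steps assume $\mathcal E$; otherwise the output is arbitrary.
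\item Put $\Xi_j=\operatorname{frac}(U_j-G_j^{-1}H_j(\Psi^*))$. Let $D$ be the minimum-norm solution of the equations $H_j(D)=G_j\Xi_j$, $j\in[n]$. Put $\Psi=\Psi^*+D$.
\item Put $\xi_j=\operatorname{frac}(w_j+G_j^{-1}\Phi_j^0A_0\nu_j)$ and $z_j=\Phi_j^0A_0x_j^c+G_j\xi_j$.
\item Round the rows $(\phi_\rho^0,\Psi_\rho)$ and the measurements $z_j$, and run the decoder. Choose $j$ uniformly, and accept if $\|\hat y_j-(A_0x^c_j,0)\|\le2\Delta$.
\end{enumerate}

\textit{The rows are nearly Gaussian.} The equations in step 2 separate over $\rho$. The system for $D_\rho$ has coefficient matrix $\delta(\Theta X_{J_\rho})^T$, which has full row rank on $\mathcal E$. This is the step that needs bounded reuse. The system is therefore solvable, and
\[
\|D\|_F\le\delta^{-1}\cdot\frac{P^3}{L}\cdot P^2\sqrt{npr}\le P^{-4}.
\]
By construction,
\begin{equation}\label{eq:lift}
G_j^{-1}H_j(\Psi)\equiv U_j\pmod1 .
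\end{equation}
Given $(X,\nu,\Phi^0,\Psi^*)$, the $\Xi_j$ are independent and uniform. Also, $D$ is a function of $(X,\Phi^0,\Xi)$. Thus, given $(X,\nu,\Phi^0,\Xi)$, the family $\Psi$ is a standard Gaussian shifted by the fixed vector $D$. Such a shift changes the law by at most $\|D\|_F$ in total variation. Taking $D=0$ outside $\mathcal E$, we obtain for both kinds of input
\begin{equation}\label{eq:tv}
d_{TV}\big((X,\nu,\Phi^0,\Psi),\ (X,\nu,\Phi^0,\Psi^*)\big)\le P^{-4}.
\end{equation}

\textit{Uniform input.} Here the $\xi_j$ are uniform and independent of $(X,\nu,\Phi^0,\Psi)$. By \eqref{eq:tv} and Lemma~\ref{lem:good}, at a small cost in probability we may pass to the following experiment. The rows are $(\phi_\rho^0,\Psi_\rho^*)$, the $\xi_j$ are drawn independently, and $z_j=\Phi_j^0A_0x_j^c+G_j\xi_j$ whether or not $\mathcal E$ holds.

Fix $j$. Condition on the rows, the supports, all $\xi_i$, all $x_i^c$ with $i\ne j$, and the decoder's coins. Then $x_j^c$ is uniform on its cube, and $\hat y_j$ is a function of $p$ linear forms in $x_j^c$. Since $\|(A_0)_{S_j}^\dagger\|\le2$, acceptance places $x_j^c$ within $4\Delta$ of a point determined by $\hat y_j$. Apply Lemma~\ref{lem:volume} with $\tau=4\Delta/L$ and $k-p\ge\eta k$. The acceptance probability is at most $0.56^{\eta k}$, which is small.

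\textit{LWE input.} By \eqref{eq:torus}, \eqref{eq:lift} and the integrality of $s$, the vector
\[
t_j=\xi_j-G_j^{-1}\Phi_j^0A_0\nu_j-G_j^{-1}H_j(\Psi)s-e'_j
\]
belongs to $\Z^p$. Let $x_j'$ be $x_j$ with $t_j$ added on the coordinates $T_j$, and take $X'=X$ outside $\mathcal E$. These coordinates are public, so $\Theta x_j'=\Theta x_j$. Substituting into step 3 and using \eqref{eq:split} gives
\begin{equation}\label{eq:planted}
z_j=\Phi_jA_sx_j'+G_je'_j ,
\end{equation}
where $\Phi_j$ is formed from the rows $(\phi^0_\rho,\Psi_\rho)$.

We have $\E\|\Psi^*\|_F^2\le npmr\le P^2$, so $\|\Psi\|_F\le2P^2$ except with small probability. Also $\|\Theta x_j\|\|s\|\le mLr^{3/2}\le LP^2$. It follows that
\[
\|t_j\|\le\sqrt p+P^5\sqrt k+P^3\cdot\delta\cdot LP^2\cdot2P^2+1\le3LP^{-3}.
\]

Now condition on the input and on all choices of the reduction except the entries of $X$ on the sets $T_j$. This determines $\mathcal E$, $\Psi$ and all $t_j$, because they depend on $X$ only through its supports and $\Theta X$. The unconditioned entries are uniform on $[L]^{np}$. Passing from $X$ to $X'$ shifts them by a fixed integer vector, which changes their law by at most $\sum_j\|t_j\|_1/L\le3P^{-2}$. Together with \eqref{eq:tv}, this shows that $(X',\Phi)$ is at small distance from a grid-model matrix with independent Gaussian rows.

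It remains to remove the last term of \eqref{eq:planted}. Its entries are at most $P^5/Q\le\sigma P^{-15}$ in magnitude. In a true instance with dictionary $A_s$, each measurement is, given the code, Gaussian with standard deviation at least $1/2$. Its density $\varphi$ is unimodal, so for all $t$,
\[
\sum_{i\in\Z}\varphi(t+i\sigma)\le\frac1\sigma+\max\varphi\le\frac2\sigma .
\]
It therefore lies within $\sigma P^{-15}$ of a rounding boundary with probability at most $4P^{-15}$. Hence, except with small probability, the decoder receives exactly the rounded measurements of $A_sX'$.

By \eqref{eq:success}, the event $\|\hat y_j-A_sx'_j\|\le\Delta$ has probability at least $1/2$ minus a small amount. Moreover, since $\eta\sqrt k\ge1$,
\[
\|A_sx_j'-(A_0x^c_j,0)\|\le2(\|t_j\|+\sqrt k)+\delta LP^2\le7LP^{-3}\le\Delta .
\]
So the reduction accepts with probability at least $1/2$ minus a small amount. For large $C$ its advantage is at least $1/3$.

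Finally, the reduction needs only finite precision. On $\mathcal E$, the matrices that it inverts obey Lemma~\ref{lem:good}. Each fractional part or rounding is applied to a number with conditional density at most $QP^{O(1)}$, because of the Gaussian draws and the uniform numbers added at the start. Computing with polynomially many bits therefore reproduces the decoder's input except with small probability. The test in step 4 has slack in both cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Take $\beta=1/m$, so that $\log N$ and $\log P$ are $O(\log m)$. For large $m$ we have $2^{\lfloor r^\gamma\rfloor}\ge2^{m^3}\ge2^bP^{20}$. Part (a) is then Theorem~\ref{thm:lower} with $\eta/2$ in place of $\eta$. Parts (b) and (c) are Theorem~\ref{thm:window} and Lemma~\ref{lem:search}.
\end{proof}

\section{Algorithmic Performance of BCS under Reused Measurements}\label{sec:alg}

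The decoders have two stages. The first uses a shared row to find linear relations among the signals. The second solves a least-squares problem subject to those relations. Neither stage estimates the dictionary.

\subsection{Finding linear relations from one shared row}

We use the following result \cite[(1.6) and (1.26)]{LLL}. Given a basis of an integer lattice of rank $m+1$, one can compute in polynomial time a basis $v_1,\dots,v_{m+1}$ whose Gram--Schmidt vectors $v_l^*$ satisfy $\|v_i\|\le2^{m/2}\|v_l^*\|$ for $i\le l$. If a lattice vector has norm at most $R$ and its last non-zero coefficient is on $v_l$, then $\|v_l^*\|\le R$. Consequently, every lattice vector of norm at most $R$ lies in the span of the basis vectors of norm at most $2^mR$.

\begin{lemma}\label{lem:rows}
Let $A$ and the integer matrix $X$ be arbitrary, and let $z$ be the rounding of $f^TY$, where $f\sim\mathcal N(0,I_d)$. From $z$ one can compute, in randomized polynomial time, a rational basis of a subspace $\W\subseteq\R^n$ such that, with probability at least $1-\beta$,
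\[
\W\subseteq\row(X)\qquad\text{and}\qquad\|Y-Y\Pi_\W\|_F\le N^{O(m^2)}\sigma .
\]
Here $\Pi_\W$ is the orthogonal projection onto $\W$.
\end{lemma}

\begin{proof}
\textit{Construction.} Draw $\Omega\in\Z^{n\times m}$ with independent entries uniform on $[\lceil2m/\beta\rceil]$. By the Schwartz--Zippel lemma, $X\Omega$ has the same column space as $X$ with probability at least $1-\beta/2$. Assume that it does, and put
\[
X^+=[X\Omega\ \ X],\qquad Y^+=AX^+,\qquad z^+=[z\Omega\ \ z].
\]
The entries of $X^+$ are at most $N^{O(1)}$ in magnitude, and those of $z^+-f^TY^+$ are at most $N^{O(1)}\sigma$.

Let $I$ index the first $m$ columns. For each other column $j$, put $I_j=I\cup\{j\}$ and form the integer lattice
\[
\Lambda_j=\{(c,\ \sigma^{-1}z^+c):\ c\in\Z^{m+n}\text{ supported on }I_j\}.
\]
By Cramer's rule, $\ker X^+_{I_j}$ is spanned by integer vectors of norm $N^{O(m)}$. They satisfy $Y^+c=0$, so their images in $\Lambda_j$ have norm at most a known bound $R=N^{O(m)}$. Reduce $\Lambda_j$, and let $\mathcal C_j$ consist of the parts $c$ of the basis vectors of norm at most $R'=2^mR$. The span of $\mathcal C_j$ then contains $\ker X^+_{I_j}$.

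Let $\mathcal K$ be the span of all the $\mathcal C_j$. Output the restriction $\W$ of $\mathcal K^\perp$ to the last $n$ coordinates.

\textit{Containment.} The columns in $I$ span all others. Hence $\ker X_{I_j}^+$ contains a vector with non-zero $j$th entry, and $\ker X^+$ is the sum of these kernels. Thus $\mathcal K\supseteq\ker X^+$, which gives $\W\subseteq\row(X)$.

\textit{Every retained relation nearly holds for the signals.} For $c\in\mathcal C_j$, the vector $u=X^+c\in\Z^m$ satisfies $\|u\|_\infty\le R''$, for a deterministic bound $R''=N^{O(m)}$. It also satisfies $|\langle f,Au\rangle|\le N^{O(m)}\sigma$. A standard Gaussian has magnitude below $\tau$ with probability at most $\tau$. By a union bound, with probability at least $1-\beta/2$,
\[
|\langle f,Au\rangle|\ge\tfrac\beta2(2R''+1)^{-m}\|Au\|
\quad\text{for all }u\in\Z^m\text{ with }\|u\|_\infty\le R''.
\]
On this event, all retained $c$ satisfy $\|Y^+c\|\le\zeta$, where $\zeta=N^{O(m^2)}\sigma$.

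\textit{A nearby matrix satisfies all relations exactly.} For each $j$, choose $c^j\in\mathcal C_j$ with $c^j_j\ne0$. For $c\in\mathcal C_j$, the integer vector $c'=c^j_jc-c_jc^j$ is supported on $I$, has norm at most $2R'^2$, and satisfies $\|Y^+c'\|\le2R'\zeta$. The vectors $c^j$ and $c'$ together span $\mathcal K$.

Let $T$ have as its columns a maximal independent set of the $c'$, restricted to $I$. It has at most $m$ columns, and $\det(T^TT)\ge1$. Therefore $\|T^\dagger\|\le\|T\|^{m-1}\le N^{O(m^2)}$. Define
\[
\bar Y_I=Y_I^+-(Y_I^+T)T^\dagger ,
\]
with no correction if $T$ is empty. Then $\bar Y_IT=0$ and $\|\bar Y_I-Y^+_I\|\le N^{O(m^2)}\sigma$. Define each remaining column $\bar y_j$ by the equation $\bar Yc^j=0$. Since $|c_j^j|\ge1$,
\[
\|\bar y_j-y_j^+\|\le\zeta+R'\|\bar Y_I-Y^+_I\|\le N^{O(m^2)}\sigma .
\]
The rows of $\bar Y$ lie in $\mathcal K^\perp$. Its last $n$ columns thus form a matrix with rows in $\W$ at distance $N^{O(m^2)}\sigma$ from $Y$, and $Y\Pi_\W$ is at least as close.
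\end{proof}

\subsection{Signal estimation with one fixed row}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Compute $\W$ from the fixed row by Lemma~\ref{lem:rows}. Let $\tilde z$ contain all rounded measurements, and let $\tilde\M$ be the operator given by the rounded rows. Return the minimizer $\hat Y$ of
\begin{equation}\label{eq:ls}
\|\tilde\M(Y')-\tilde z\|^2+\sigma^2\|Y'\|_F^2
\end{equation}
over matrices $Y'$ with rows in $\W$. This requires solving one rational linear system.

We have $\|\tilde\M-\M\|\le d\sigma$. By Markov's inequality, $\|\M\|\le N^{O(1)}$ with probability at least $1-\beta$. The value of \eqref{eq:ls} at $Y\Pi_\W$ is then at most $(K\sigma)^2$, with $K=N^{O(m^2)}$. Hence $\|\hat Y\|_F\le K$ and $\|\tilde\M(\hat Y)-\tilde z\|\le K\sigma$. It follows that $\|\M(\hat Y-Y)\|\le N^{O(m^2)}\sigma$. The rows of $\hat Y-Y$ lie in $\row(X)$, so $\hat Y-Y=BX$ for some $B$. The definition of $\kappa_j$ gives the claim.
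\end{proof}

We need two facts about the random models.

\begin{lemma}\label{lem:bases}
In either random model, $\ell m+t$ columns contain $\ell$ disjoint bases of $\R^m$, except with probability at most $(2\sqrt m)^\ell e^{-kt/(4m)}$.
\end{lemma}

\begin{lemma}\label{lem:kappa}
In either random model, suppose that each column has a row assigned to it alone, and that $n\ge Cmd\ln(md/\beta)$. Then $\max_j\kappa_j\le1$ with probability at least $1-\beta$.
\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Condition on $X$. We first show that, with probability $1-O(\beta)$, every finite $\kappa_j$ is at most $N^{O(md)}$.

A non-zero integer polynomial $F$ of degree at most $t$ in independent standard Gaussians satisfies
\begin{equation}\label{eq:poly}
\Pr[|F|<\tau^t]\le t\tau\qquad(0<\tau\le1).
\end{equation}
To see this, use induction on the number of variables. If $F$ has degree $i$ in the last variable, its leading coefficient has magnitude at least $\tau^{t-i}$ except with probability $(t-i)\tau$. The last variable is at distance at least $\tau$ from all $i$ complex roots except with probability $i\tau$.

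The matrix of the map $B\mapsto\M(BX)$ has entries that are integer linear forms in the Gaussians. Let $t\le md$ be its generic rank, which it attains almost surely. If $t=0$, then $X=0$ and there is nothing to prove. Otherwise, by \eqref{eq:poly} and Markov's inequality, with probability $1-O(\beta)$ some $t\times t$ minor has magnitude at least $(\beta/t)^t$ and the matrix has norm $N^{O(1)}$. Its least non-zero singular value is then at least $N^{-O(md)}$. If $\kappa_j$ is finite, the map $B\mapsto Bx_j$ vanishes on the kernel, so $\kappa_j\le N^{O(md)}$.

By Theorem~\ref{thm:oracle}, it remains to count the infinite $\kappa_j$. Let $f$ be the fixed row, and let $V_j$ consist of the varying rows of column $j$.

(a) Let $\mathcal N_0$ be the space of matrices $BX$ with $f^TBX=0$. Its dimension is at most $m(d-1)$. Let $\mathcal N_j$ consist of the members of $\mathcal N_{j-1}$ whose $j$th column is annihilated by $V_j$. The space $E_j$ of $j$th columns of members of $\mathcal N_{j-1}$ is independent of $V_j$. If $\dim E_j\le p-1$, then almost surely $V_j$ is injective on $E_j$, and $\kappa_j$ is finite. Otherwise, almost surely $\dim\mathcal N_j=\dim\mathcal N_{j-1}-(p-1)$. The second case occurs at most $m(d-1)/(p-1)$ times.

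(b) Put $\ell=\lceil(d-1)/(p-1)\rceil$. By Lemma~\ref{lem:bases}, $X$ contains $\ell$ disjoint bases with probability at least $1-\beta$. Specialize $V_j$ to one matrix $V^{(i)}$ on the $i$th basis, choosing $f,V^{(1)},\dots,V^{(\ell)}$ so that their rows span $\R^d$. For this specialization, $\M(BX)=0$ forces $B=0$. The generic rank is therefore $md$, and almost surely all $\kappa_j$ are finite.
\end{proof}

\begin{remark}
Under $\mathrm{LWE}_\gamma$, the two schemes of \cite{AR} are also separated on a class of incoherent dictionaries with $m>d$, although these dictionaries have low rank. Let $m_0\to\infty$, and put
\[
k=\lfloor m_0^{1/3}\rfloor,\quad r=\lceil m_0^{3/\gamma}\rceil,\quad d=m_0+r,\quad m=d^2,\quad n=(md)^2,\quad L=P^{20},\quad b=\lceil m_0^{5/2}\rceil .
\]
For a random sign matrix $T\in\{\pm1\}^{m_0\times m}$, Hoeffding's inequality shows that $A_0=T/\sqrt{m_0}$ has coherence at most $1/(2k)$ with high probability. For this $A_0$, Theorem~\ref{thm:lower}(ii) rules out efficient decoding from $p\le k/2$ independent measurements. On the other hand, each dictionary in that class is a matrix with $m_0+1$ columns of norm at most $1$, multiplied by the integer matrix $\binom{T}{\theta^T}$. Theorem~\ref{thm:oracle} thus applies with $m_0+1$ atoms and codes $\binom{T}{\theta^T}X$. This change of codes does not increase $\kappa_j$. By Lemma~\ref{lem:kappa}, two hybrid measurements give error at most $2^{-b/2}$ with high probability.
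\end{remark}

\subsection{Signal estimation with overlapping windows}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Put $t=\lfloor\eta m/2\rfloor$. Since $m\ge k$, we have $t\ge\eta m/4$. Form the windows
\[
J_i=\{it+1,\dots,it+m+2t\}\cap[n],\qquad i=0,1,\dots,
\]
stopping at the first one that contains $n$. Assign one shared row to each window, and one further row to each column alone. Then $g\le m+2t\le(1+\eta)m$ and $p\le m/t+4\le8/\eta$.

Consecutive windows have $m+t$ columns in common. By Lemma~\ref{lem:bases}, the codes in all these overlaps span $\R^m$, except with probability $2n\sqrt m\,e^{-\eta k/16}\le\beta$. In particular, each $X_{J_i}$ has rank $m$.

Apply Lemma~\ref{lem:rows} to each window with failure parameter $\beta/n$, obtaining $\W_i\subseteq\row(X_{J_i})$. We claim that equality holds. Otherwise there is a unit vector $u\in\row(X_{J_i})$ orthogonal to $\W_i$, and the lemma gives $\|Y_{J_i}u\|\le N^{O(m^2)}\sigma$. But $\det(X_{J_i}X_{J_i}^T)\ge1$, so
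\[
\|Y_{J_i}u\|\ge\tfrac12\|X_{J_i}u\|\ge\tfrac12\|X_{J_i}\|^{-(m-1)}\ge N^{-O(m)} .
\]
This contradicts $b\ge Cm^2\log N$.

Compute the space $\W$ of vectors whose restriction to every $J_i$ lies in $\W_i$. Such a vector equals $\alpha_i^TX_{J_i}$ on $J_i$ for some $\alpha_i\in\R^m$. The overlaps span $\R^m$, so all $\alpha_i$ agree. Thus $\W=\row(X)$. Minimize \eqref{eq:ls} with this $\W$. The proof of Theorem~\ref{thm:oracle} and Lemma~\ref{lem:kappa} bound every column's error by $N^{O(m^2)}2^{-b}\le2^{-b/2}$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For integer codes measured at high precision, the hybrid scheme of \cite{AR} works in polynomial time with one fixed row and one varying row, whatever the dictionary. Under LWE, reuse cannot be dropped. In the regime of Corollary~\ref{cor:threshold}, the necessary and sufficient reuse is asymptotically $m$ for decoders that take $o(k)$ measurements per signal.

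Three questions remain. The sharp threshold is proved only when $d$ is much larger than $m$, and we do not know its form for well-conditioned overcomplete dictionaries. The lower bound uses a coefficient range polynomial in $mnr$, so it does not cover the sign model. Finally, our decoders need at least about $m^2$ bits per measurement, while the entropy bound asks for only about $k\log(mL/k)$ bits per signal.

\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:search}}

With probability at least $1-\beta$, all rows have norm at most $N$. Consider the dictionaries $A'$ with entries in $\sigma\Z\cap[-2,2]$, of which there are at most $(5/\sigma)^{md}$. There are at most $(3mL)^k$ possible $k$-sparse codes $x'$. Say that $(A',x')$ \textit{fits} column $j$ if the rounded row applied to $A'x'$ is within $N^c\sigma$ of the rounded measurement. For a suitable absolute constant $c$, the rounding of $A$ fits all columns with the true codes. The decoder finds any $A'$ and codes that fit all columns, and outputs their product.

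Fix $A'$. Call column $j$ \textit{bad} if some fitting $x'$ has $\|A'x'-y_j\|>\sigma^{1/4}$. A fit implies $|\Phi_j(A'x'-y_j)|\le N^{O(1)}\sigma$. So the columns are bad independently, each with probability at most
\[
(3mL)^kN^{O(1)}\sigma^{3/4}\le\sigma^{1/2}/n .
\]
The probability of at least $4md$ bad columns is at most $\sigma^{2md}$. A union bound over $A'$ gives $(5\sigma)^{md}\le\beta$.

\subsection{Proof of Lemma~\ref{lem:volume}}

Put $q=k-p$. We may assume that $\hat x$ is a function of $Ox$, where $O\in\R^{p\times k}$ has orthonormal rows. In each fiber of $O$, the event has $q$-dimensional volume at most that of a ball of radius $\tau$, which is at most $(2\pi e/q)^{q/2}\tau^q$. The image of the cube is a zonotope. Its volume is
\[
\sum_{|I|=p}|\det O_I|\le\binom kp^{1/2}\le(ek/q)^{q/2},
\]
by the Cauchy--Schwarz inequality and the Cauchy--Binet formula; this is the classical bound for projections of a cube. By Fubini's theorem, the probability is at most $(e\sqrt{2\pi k}\,\tau/q)^q$, and $e\sqrt{2\pi}<7$.

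\subsection{Proof of Lemma~\ref{lem:good}}

Since $\eta m\ge4$, the number of public indices is $m-h\ge m(p/k+\eta/4)$. Hoeffding's inequality for sampling without replacement \cite{Ho} shows that $S_j$ contains fewer than $p$ of them with probability at most $e^{-\eta^2k/8}$. The sum over $j$ is small.

For a matrix $M$ of full column rank, $\|M^\dagger\|_F^2=\sum_j d_j^{-2}$, where $d_j$ is the distance of column $j$ from the span of the others. We use this identity twice.

In case (i), fix $\rho$ and $j\in J_\rho$, and condition on the other codes. Let $\Pi$ project $\R^h$ onto the orthogonal complement of the other columns of $\Theta X_{J_\rho}$. Its trace is at least $h-g+1$, and its diagonal entries lie in $[0,1]$. Hence at least $h-g\ge\eta m/2$ indices $i$ have $\Pi_{ii}\ge1/m$. The support $S_j$ avoids all of them with probability at most $e^{-\eta k/2}$. Otherwise, choose one such $i\in S_j$ and condition on the other entries of $x_j$. Then $\|\Pi\Theta x_j\|\ge|x_{ij}-t|/\sqrt m$ for some fixed real $t$. Moreover, $|x_{ij}-t|\ge LP^{-2}$ except with probability $3P^{-2}$.

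In case (ii), $\Theta X_{J_\rho}$ is the single number $\Theta x_j$, which is at least $x_{ij}$ for any hidden $i\in S_j$. The same estimates apply with $t=0$. There are $np\le nm$ pairs $(\rho,j)$, so the total failure probability is small in both cases. Outside it,
\[
\|(\Theta X_{J_\rho})^\dagger\|\le mP^2/L\le P^3/L .
\]

Finally, condition on the supports. Since $\E\|\Phi^0_j(A_0)_{S_j}\|_F^2=pk$, Markov's inequality gives the second bound for all $j$, except with probability $npk/P^4$. Write $G_j=\Gamma_j\Sigma_j$, where $\Gamma_j$ is a standard Gaussian $p\times p$ matrix and $\|\Sigma_j^{-1}\|\le2$. The distance of a column of $\Gamma_j$ from the span of the others is distributed as $|\mathcal N(0,1)|$. All $np$ such distances exceed $P^{-2}$ except with probability $1/P$. In that case $\|G_j^{-1}\|\le2\sqrt p\,P^2\le P^3$.

\subsection{Proof of Lemma~\ref{lem:bases}}

Put $\lambda=k/(4m)$, and let $V\subset\R^m$ have codimension $i\ge1$. There is a set $B$ of $i$ coordinates that are determined, on $V$, by the other coordinates. No coefficient value has probability above $1/2$. For a random code $x$ with support $S$, this gives
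\[
\Pr[x\in V]\le\E\,2^{-|S\cap B|}\le\left(1-\frac i{2m}\right)^k\le e^{-2\lambda i},
\]
where the middle step is Maclaurin's inequality.

Scan the columns and build $\ell$ bases in succession, discarding any column that lies in the current span. Conditionally on the past, the number discarded while the codimension is $i$ is dominated by a geometric variable $Z$ with $\Pr[Z\ge a]=e^{-2\lambda ia}$. By concavity of $1-e^{-x}$,
\[
\E e^{\lambda Z}=\frac{1-e^{-2\lambda i}}{1-e^{-\lambda(2i-1)}}\le\frac{2i}{2i-1}.
\]
The product of these bounds over $i\in[m]$ is $4^m/\binom{2m}m\le2\sqrt m$. By Markov's inequality, more than $t$ columns are discarded with probability at most $(2\sqrt m)^\ell e^{-\lambda t}$.

\subsection{Proof of Lemma~\ref{lem:kappa}}

We use the matrix Chernoff bound \cite{Tr}. Let $Z_j$ be independent positive semidefinite matrices of order $q$ with $\|Z_j\|\le R$, and let $\mu=\lambda_{\min}(\sum_j\E Z_j)$. Then
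\[
\Pr\Big[\lambda_{\min}\Big(\sum_jZ_j\Big)\le\mu/2\Big]\le qe^{-\mu/(8R)} .
\]

Let $v_j$ be the row assigned only to column $j$, and put
\[
Z_j=(v_jv_j^T\otimes x_jx_j^T)\,\mathbf 1\{\|v_j\|^2\le6d\}.
\]
Then $\|Z_j\|\le6dkL^2$. Rotation invariance and $\E\|v_j\|^4\le3d^2$ give $\E[v_jv_j^T\mathbf 1\{\|v_j\|^2\le6d\}]\succeq I/2$. In both models a non-zero coefficient has variance at least $L^2/16$. Conditioning on the support therefore gives $\E x_jx_j^T\succeq\frac{kL^2}{16m}I$. Thus $\mu\ge nkL^2/(32m)$.

Except with probability $md\,e^{-n/(1536md)}\le\beta$, every $B$ and every $j$ satisfy
\[
\|\M(BX)\|^2\ge\frac{nkL^2}{64m}\|B\|_F^2\ge kL^2\|B\|_F^2\ge\|Bx_j\|^2 .
\]

\end{document}
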